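\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hist}{\vec{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DLap}{\mathrm{DLap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}

\title{The Price of Updatability in Private Sketches}
\author{Claude}
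\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private sketch of a multiset of $n$ items is \emph{updatable} if anyone can insert more items into it and obtain exactly the distribution of a sketch of the larger multiset. Wu and Pagh (ICML '24) studied profile reconstruction from such sketches. They built on pan-private streaming, where the state must also be private but may depend on the order of arrival. We ask whether forgetting the order costs accuracy.

For the profile it essentially does not: a discrete Laplace histogram, published together with a pan-private run on its own noise, inherits the accuracy of any pan-private algorithm. In general it does, regardless of space and time. For choosing a small vocabulary that covers most users, a pan-private algorithm has polylogarithmic approximation ratio. The best ratio of an updatable sketch is $\tilde\Theta(n^{1/2})$ under pure privacy and $\tilde\Theta(n^{1/3})$ under approximate privacy. For a hitting set problem the gap widens to polylogarithmic versus $\Omega(n/\log n)$. On i.i.d.\ data we show that what is lost is interaction: up to polynomial factors, updatable sketches are equivalent to non-interactive local protocols, and pan-private algorithms to sequentially interactive ones.
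\end{abstract}

\section{Introduction}

An \emph{updatable private sketch} is a summary of a data set that can be published and later extended by someone who never saw the data. Following \citet{WP24}, it consists of a differentially private algorithm $\cA$ on histograms and an update algorithm $\cU$ such that $\cU(\cA(\hist),\hist')$ is distributed as $\cA(\hist+\hist')$. The basic example is the histogram with discrete Laplace noise. Wu and Pagh used it to reconstruct the \emph{profile}, which lists for each $t$ the fraction of the $d$ domain items that occur $t$ times.

This definition makes two demands. The summary must be private at every moment, and its distribution must not depend on the order in which items were inserted. The first demand is the core of \emph{pan-privacy} \citep{DNPRY10}. The second is \emph{history independence} \citep{NT01}. It looks harmless, because the desired answer does not depend on the order, and a trusted curator can achieve it by sorting the input. We ask whether it is harmless for a sketch:
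\begin{center}
\emph{Can every pan-private algorithm be replaced by an equally accurate updatable sketch?}
\end{center}

\noindent{\bf Streaming algorithms.}
Without privacy, the analogous questions concern space. \citet{LNW14} showed that algorithms for very long streams with deletions can be replaced by linear sketches, and \citet{KP20} showed that this fails for restricted streams. \citet{FMSSS10} compared streaming algorithms with order-oblivious distributed ones. Matchings are much harder to approximate from linear sketches than greedily \citep{Kon15,AKLY16}. With unlimited space all these distinctions disappear, since one can store the histogram.

\smallskip\noindent{\bf Private sketches.}
Most private sketches that support public updates are linear sketches with added noise \citep{MMNW11,PS21,PT22}. \citet{GKKM22}, \citet{WP24} and \citet{HIPS26} showed how to recover the profile and other nonlinear statistics from the discrete Laplace histogram. Wu and Pagh also proved, under a sensitivity assumption, that every updatable sketch has profile error $\Omega(1/\sqrt d)$ for constant $\eps$.

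\smallskip\noindent{\bf Pan-private and local algorithms.}
\citet{AJM20} proved that pure pan-privacy against many intrusions is equivalent to sequentially interactive local privacy. They also showed that guarding against only one intrusion gives a polynomial advantage in uniformity testing. \citet{CU21} separated pan-privacy exponentially from the central model. Within the local model, interaction can save exponentially many samples \citep{KLNRS11,DF19}. We know of no earlier separation or general simulation between pan-private algorithms and updatable sketches.

\subsection{Our contributions}

Throughout, $0<\eps<1$ and $n\ge2$. Formal definitions appear in Section~\ref{sec:problem}. We begin with the cases in which the answer is positive.

\begin{theorem}\label{thm:profile}
Let $\eps',\eta\in(0,1)$ and $B\doteq\lceil\frac1{\eps'}\ln\frac{2d}{\eta}\rceil$. Suppose that an $(\eps,\delta)$-pan-private algorithm estimates the profile of every stream of length $n+4Bd$ with $\ell_p$ error at most $\alpha$, with probability at least $1-\beta$. Then some $(\eps+\eps',\delta)$-DP updatable sketch achieves error $\alpha$ on every multiset of at most $n$ items, with probability at least $1-\beta-\eta$.

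The same holds for any task whose correct answers depend only on the histogram, provided that the pan-private algorithm handles streams of length $n+6Bd$ with deletions.
\end{theorem}

So updatability is nearly free for profile guarantees that depend on $d$ and only mildly on the stream length. Our main result is that it is expensive for other natural tasks. In \emph{vocabulary selection}, each item is the set of words used by one person, out of $m$ possible words. We must output a vocabulary $S$. Its cost is $|S|$ plus the number of people who use a word outside $S$.

\begin{theorem}\label{thm:vocab}
Consider vocabulary selection with $n\ge1/\eps$ and $m\ge26n$.
\begin{enumerate}
\item[(a)] An $\eps$-pan-private algorithm has approximation ratio $O(\eps^{-1}\log^2n\,\log m)$, for every arrival order.
\item[(b)] The best ratio of an $\eps$-DP updatable sketch lies between
\[
\Omega\big((n/\eps)^{1/2}\big)\quad\text{and}\quad O\big((n\log(m)/\eps)^{1/2}\big).
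\]
\item[(c)] For $0<\delta\le\frac1{100n}$, the best ratio of an $(\eps,\delta)$-DP updatable sketch lies between
\[
\Omega\big((n/\eps^2)^{1/3}\big)\quad\text{and}\quad O\big((n\log(m)\log(1/\delta)/\eps^2)^{1/3}\big).
\]
\end{enumerate}
\end{theorem}

The lower bounds assume nothing about the size, linearity, running time or sensitivity of the sketch. The matching upper bounds come from the standard method of limiting contributions and thresholding noisy word counts. That method is therefore optimal among updatable sketches, up to logarithmic factors.

The gap becomes almost maximal when each person has requirements of the form ``include one of these $r$ words''. We call this \emph{$r$-hitting set}. Here we only ask for an estimate of the optimal cost, a number between $1$ and $n$ that has sensitivity $1$ and is defined for every multiset.

\begin{theorem}\label{thm:hitting}
For every $n$ there are $r=O(\log n)$ and $m=O(n^2\log^2n)$ such that an $\eps$-pan-private algorithm estimates the optimum of $r$-hitting set with ratio $O(\eps^{-1}\log^4n)$, while every $(\eps,\delta)$-DP updatable sketch with $\delta\le\frac1{100n}$ has ratio at least $n/r$.
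\end{theorem}

Finally, we determine the power of both models on independent samples, up to polynomial factors.

\begin{theorem}\label{thm:local}
Let $\gamma\in(0,1)$ and $N\doteq\lceil288\,\eps^2(n/\gamma)^4\ln(2d)\rceil$.
\begin{enumerate}
\item[(a)] Every $(\eps,\delta)$-DP updatable sketch of $n$ items can be simulated by a non-interactive $\eps$-local protocol with $N$ users.
\item[(b)] Every $(\eps,\delta)$-pan-private algorithm on $n$ items can be simulated by a sequentially interactive $\eps$-local protocol with $nN$ users.
\end{enumerate}
Here simulation means that for every distribution $P$, when all items are drawn independently from $P$, the two outputs are within total variation distance $\gamma+2n\delta$.
\end{theorem}

Known results give the converse simulations. Hence on i.i.d.\ data any updatable private sketch, however large or nonlinear, can be replaced by a noisy linear sketch of polynomially more samples. It also follows that decision lists can be learned pan-privately from polynomially many examples, but not from an updatable sketch (Corollary~\ref{cor:lists}).

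\subsection{Technical overview}

For Theorem~\ref{thm:profile} we publish $\hist+Z$, together with the state of the streaming algorithm after it has read a stream that encodes $-Z$. This state does not depend on the data, so updates never touch it. The decoder resumes the run on a stream that encodes $\hist+Z$, and the noise cancels. Padding every count removes the need for deletions and only shifts the profile. Running a streaming algorithm on a random input that is later cancelled is an idea from the reductions to linear sketches \citep{LNW14,HLY19}.

The pan-private covering algorithm is greedy. Each person votes for one requirement that the current vocabulary misses, so no privacy budget is spent on words that are already included.

An updatable sketch cannot imitate this, because \emph{every item can be regarded as the first one inserted}. Whatever the final sketch knows about an item must pass through the sketch of that item alone. That sketch is private, and it is formed with no knowledge of the other items. In our hard instances each item has many features, and only the rest of the data reveals which feature matters.

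The same observation shows that the law of the sketch of $n$ samples from $P$ is $n$-Lipschitz in the law of the sketch of one sample. The latter is the output of a fixed local randomizer. A local protocol can therefore fit a distribution $Q$ that looks like $P$ through this randomizer, and then sketch synthetic data from $Q$. For a pan-private algorithm the randomizer depends on the past, so we fit one position at a time. This gives Theorem~\ref{thm:local}.

\section{Problem Description}\label{sec:problem}

Let $\cD$ be a domain of $d$ items, and let $\cH_n\doteq\{\hist\in\mathbb{N}^{\cD}:\|\hist\|_1\le n\}$ be the histograms of multisets with at most $n$ items. The histogram of a single item $x$ is $\vec e_x$. The profile of $\hist$ has entries $\vec f[t]\doteq|\{x:\hist[x]=t\}|/d$.

Two distributions are \emph{$(\eps,\delta)$-close} if each gives every event at most $e^\eps$ times the probability given by the other, plus $\delta$. An algorithm $\cA$ on $\cH_n$ is \emph{$(\eps,\delta)$-DP} if $\cA(\hist)$ and $\cA(\hist')$ are $(\eps,\delta)$-close whenever $\|\hist-\hist'\|_1=1$. We omit $\delta$ when it is zero.

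\begin{definition}[Updatable Sketch \citep{WP24}]
An algorithm $\cA$ is \emph{updatable} if there is a randomized algorithm $\cU$ such that $\cU(\cA(\hist),\hist')$ and $\cA(\hist+\hist')$ are identically distributed whenever $\hist,\hist',\hist+\hist'\in\cH_n$.
\end{definition}

Answers are computed from the sketch by an arbitrary decoder $\cR$. Randomness that $\cA$ shares with $\cU$ or $\cR$, such as a hash function, counts as part of the sketch.

\begin{definition}[Pan-Privacy \citep{DNPRY10,AJM20}]
A streaming algorithm reads a sequence of known length over $\cD\cup\{\bot\}$, where $\bot$ is a blank. In each step it computes a new state from the old state, the current element and fresh randomness. It computes its output from the last state. It is \emph{$(\eps,\delta)$-pan-private} if, for every $t$ and every two streams that differ in one position, the two laws of (state at time $t$, output) are $(\eps,\delta)$-close.
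\end{definition}

Some authors require only that the state be private \citep{GKKM22}. Our results hold under either convention: our algorithm meets the stronger one, and our simulations use only the weaker one.

\paragraph{Covering Problems.}
In \emph{$r$-hitting set}, an item is a family of \emph{edges}, each a nonempty subset of $[m]$ with at most $r$ words. A set $S\subseteq[m]$ \emph{serves} an item if it meets all of its edges. Counting items with multiplicity, let
\[
\cost(S)\doteq|S|+\#\{\text{items not served by }S\},\qquad \opt\doteq\max\{1,\min_S\cost(S)\}.
\]
\emph{Vocabulary selection} is the case $r=1$. An item is then a set of words, possibly empty, and $S$ serves it by containing it. An algorithm has \emph{approximation ratio} $\rho$ if on every input it outputs $S$ with $\cost(S)\le\rho\cdot\opt$, with probability at least $2/3$. It \emph{estimates the optimum} with ratio $\rho$ if it outputs a number in $[\opt,\rho\cdot\opt]$ with that probability.

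\paragraph{Local Protocols.}
In an \emph{$\eps$-local protocol} each user holds one item and sends one message to a server. The laws of a user's message on any two items are $\eps$-close. The protocol is \emph{sequentially interactive} if a user's randomizer may depend on earlier messages, and \emph{non-interactive} if it may not.

\section{Preliminaries}

We write $\TV$ for total variation distance, applied to distributions or to random variables. It is jointly convex, and it does not increase when the same randomized map is applied to both arguments. Mutual information is measured in nats.

\begin{fact}[Additive Noise \citep{GRS09,DR14}]\label{fact:noise}
The distribution $\DLap(e^{-a})$ on $\mathbb{Z}$ has mass proportional to $e^{-a|z|}$, and satisfies $\Pr[|Z|>u]\le2e^{-au}$. Adding independent $\DLap(e^{-\eps/\Delta})$ noise to an integer vector of $\ell_1$ sensitivity at most $\Delta$ is $\eps$-DP. Adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\eps$ to a vector of $\ell_2$ sensitivity at most $\Delta$ is $(\eps,\delta)$-DP.
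\end{fact}

The next two facts are needed only for the consequences of Theorem~\ref{thm:local}. A \emph{statistical query} specifies a function $\cD\to[-1,1]$ and receives its mean under $P$, up to an additive tolerance.

\begin{fact}[\citealp{KLNRS11}]\label{fact:sq}
On i.i.d.\ items, an $\eps$-local protocol with $N$ users can be simulated within total variation distance $\gamma$ by $\mathrm{poly}(N,1/\gamma)$ statistical queries of tolerance $1/\mathrm{poly}(N,1/\gamma)$. The queries are non-adaptive if the protocol is non-interactive.
\end{fact}

\begin{fact}[\citealp{DF19}]\label{fact:lists}
Consider distribution-free PAC learning of decision lists on $\{0,1\}^D$ to error $1/4$. A non-interactive $\eps$-local protocol that succeeds with probability $3/4$ needs $2^{\Omega(D^{1/3})}$ users. A sequentially interactive one succeeds with probability $0.9$ using $\mathrm{poly}(D,1/\eps)$ users, by \citet{Kea98} and \citet{KLNRS11}.
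\end{fact}

\section{Algorithms}\label{sec:algorithms}

Section~\ref{sec:noise} proves Theorem~\ref{thm:profile}. Sections~\ref{sec:greedy} and~\ref{sec:linear} prove the upper bounds in Theorems~\ref{thm:vocab} and~\ref{thm:hitting}. Section~\ref{sec:compare} relates the covering algorithms to earlier ones.

\subsection{Running a Streaming Algorithm on the Noise}\label{sec:noise}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $\cM$ be the pan-private algorithm. For $z\in\mathbb{Z}^{\cD}$, form a stream prefix with one block of length $2B$ for each item $x$. The block contains $\min\{2B,\max\{0,B-z[x]\}\}$ copies of $x$, followed by blanks. Let $Y(z)$ be the state of $\cM$ after this prefix. If $\|z-z'\|_1=1$, the two prefixes differ in at most one position, so $Y(z)$ and $Y(z')$ are $(\eps,\delta)$-close. Define
\[
\cA(\hist)\doteq\big(\hist+Z,\;Y(Z)\big),\qquad Z\sim\DLap(e^{-\eps'})^{\cD}.
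\]
This sketch is updatable, by adding $\hist'$ to its first component.

\emph{Privacy Guarantee.} Let $\pi$ be the mass function of $Z$. For an event $F$, let $F_y$ be its section at first component $y$. For neighboring $\hist,\hist'$,
\begin{align*}
\Pr[\cA(\hist)\in F]&=\sum_y\pi(y-\hist)\Pr[Y(y-\hist)\in F_y]\\
&\le\delta+e^\eps\sum_y\pi(y-\hist)\Pr[Y(y-\hist')\in F_y]
\;\le\;\delta+e^{\eps+\eps'}\Pr[\cA(\hist')\in F].
\end{align*}
The last step uses $\pi(y-\hist)\le e^{\eps'}\pi(y-\hist')$.

\emph{Accuracy Guarantee.} Given $(y,Y)$, the decoder resumes $\cM$ from state $Y$. It feeds in $y[x]+B$ copies of each item $x$, padded with blanks to length $n+2Bd$. If this is impossible, it answers arbitrarily.

By Fact~\ref{fact:noise}, $\|Z\|_\infty\le B$ with probability at least $1-\eta$. Condition on any such value of $Z$. The numbers $y[x]+B$ are nonnegative and sum to at most $n+2Bd$. So $\cM$ performs an ordinary run on a fixed stream of length $n+4Bd$, in which $x$ occurs
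\[
(B-Z[x])+(\hist[x]+Z[x]+B)=\hist[x]+2B
\]
times. The profile of this stream is that of $\hist$, shifted by $2B$ positions. The decoder returns entries $2B,\dots,2B+n$ of the estimate, which does not increase the error.

If $\cM$ accepts deletions, the decoder finally deletes $2B$ copies of every item. The stream then has length $n+6Bd$ and histogram $\hist$, and no count is ever negative.
\end{proof}

\subsection{A Pan-Private Covering Algorithm}\label{sec:greedy}

Let $L\doteq\lceil\log_2n\rceil+1$, and let $\mathcal I$ be the set of dyadic intervals contained in $[n]$. There are at most $2n$ of them. Each time step lies in at most $L$, and each prefix $[t]$ has a canonical partition into at most $L$. Put
\[
\eps_0\doteq\frac{\eps}{2(r+1)L},\qquad \tau\doteq\frac{2L}{\eps_0}\ln\big(80n(m+1)\big).
\]
Algorithm~\ref{alg:greedy} keeps a noisy vote count for each word. A dummy word $0$ counts the voters.

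\begin{algorithm}[ht]
\caption{Greedy Voting}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $S_0\leftarrow\emptyset$; draw $R[v,I]\sim\DLap(e^{-\eps_0})$ for all $v\in\{0,\dots,m\}$ and $I\in\mathcal I$
\FOR{$t=1,\dots,n$}
\IF{element $t$ is an item not served by $S_{t-1}$}
\STATE let $e$ be its first edge that is disjoint from $S_{t-1}$
\STATE \emph{vote:} add $1$ to $R[v,I]$ for all $v\in e\cup\{0\}$ and all $I\ni t$
\ENDIF
\STATE \emph{close} each register $R[v,I]$ with $\max I=t$ by adding fresh $\DLap(e^{-\eps_0})$ noise
\STATE $\tilde c_v(t)\leftarrow\sum_I R[v,I]$, summing over the partition of $[t]$
\STATE $S_t\leftarrow S_{t-1}\cup\{v\in[m]:\tilde c_v(t)>2\tau\}$
\ENDFOR
\STATE \textbf{return} $S_n$ and $\hat o\doteq2(\tilde c_0(n)+\tau)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Algorithm~\ref{alg:greedy} is $\eps$-pan-private. On every stream, with probability at least $0.9$, it satisfies $\cost(S_n)\le\hat o\le12\tau\cdot\opt$.
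\end{lemma}

We have $\tau=O(r\eps^{-1}\log^2n\,\log(mn))$. The lemma therefore gives Theorem~\ref{thm:vocab}(a). With the estimate $\max\{1,\hat o\}$, it also gives the upper bound in Theorem~\ref{thm:hitting}.

\begin{proof}
\emph{Privacy Guarantee.} Fix $t$. Let the \emph{view} consist of all registers at time $t$ and at time $n$. It determines both the state at time $t$ and the output. A register closed by time $t$ contributes one observation, namely its votes plus two noise variables. Every other register contributes two observations: its value at time $t$, and its later increase. Each of these is a number of votes plus one noise variable.

Fix a value of the view. The sets $S_0,\dots,S_n$ depend only on closed registers, so they are now fixed. Each vote is thus determined by the voter's own item. By induction on time, the run produces this view exactly when the noise in each observation equals the observed value minus those votes. The probability of the view is therefore a product of noise masses, one for each observation. Each factor changes by at most $e^{\eps_0}$ under a unit shift, a property preserved by convolution. Replacing one stream element changes only that element's vote, so it shifts at most $2(r+1)L$ factors by one. The probability changes by a factor of at most $e^\eps$.

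\emph{Accuracy Guarantee.} There are at most $4n(m+1)$ noise variables. With probability at least $0.9$, all of them have magnitude at most $\tau/(2L)$. In that case $|\tilde c_v(t)-c_v(t)|\le\tau$ for all $v$ and $t$, where $c_v(t)$ is the true number of votes for $v$ up to time $t$.

A word $v\in[m]$ receives a vote at time $t$ only if $v\notin S_{t-1}$, which implies $c_v(t-1)\le3\tau$. Thus $c_v(n)\le3\tau+1\le4\tau$. Let $S^*$ be optimal. Every voter is either unserved by $S^*$ or votes for a word of $S^*$. Hence $c_0(n)\le4\tau\cdot\opt$.

Each word in $S_n$ has more than $\tau\ge r$ votes, so $|S_n|\le r\,c_0(n)/\tau\le c_0(n)$. Every item that did not vote is served by $S_n$. Therefore
\[
\cost(S_n)\le2c_0(n)\le\hat o\le2c_0(n)+4\tau\le12\tau\cdot\opt.\qedhere
\]
\end{proof}

\subsection{A Linear Sketch for Vocabulary Selection}\label{sec:linear}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:vocab}(b,c)]
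Fix a real number $k>0$. Let $c_v$ count the items that contain $v$ and have at most $k$ words. The vector $c$ is linear in $\hist$, with $\ell_1$ sensitivity at most $k$ and $\ell_2$ sensitivity at most $\sqrt k$. Adding noise as in Fact~\ref{fact:noise} gives an updatable private sketch $\tilde c$. With probability at least $0.9$ we have $\|\tilde c-c\|_\infty\le\tau$, where now
\[
\tau\doteq\frac{k\ln(20m)}{\eps}\ \text{ in case (b)},\qquad
\tau\doteq\frac{2\sqrt{k\ln(1.25/\delta)\ln(20m)}}{\eps}\ \text{ in case (c)}.
\]
Assume this event. Let $S\doteq\{v:\tilde c_v>2\tau\}$. The decoder outputs $S$ if $|S|\le n$, and $\emptyset$ otherwise. Its cost is at most $\min\{\cost(S),2n\}$. So if $\opt>k$, the ratio is at most $2n/k$.

Suppose instead that $\opt\le k$. Then $\tau\ge\sqrt k\ge1$. Let $S^*$ be optimal, and let it leave $u$ items unserved. A word in $S\setminus S^*$ has $c_v>\tau$ and occurs only in those $u$ items. Thus $|S\setminus S^*|\le ku/\tau\le\tau u$. An item served by $S^*$ has at most $k$ words, so it is counted in $c$. If $S$ does not serve it, it contains a word of $S^*\setminus S$, and every such word has $c_v\le3\tau$. Hence
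\[
\cost(S)\le(|S^*|+\tau u)+(u+3\tau|S^*|)\le4\tau\cdot\opt.
\]
The ratio is at most $\max\{4\tau,2n/k\}$. Choosing $k$ so that $\tau=n/k$ gives both bounds.
\end{proof}

\subsection{Comparison with Previous Approaches}\label{sec:compare}

Thresholding noisy counts after limiting contributions goes back to \citet{KKMN09}. \citet{GGKSSY20} improved on it empirically by processing users in sequence, so that they avoid words that are already popular. They work in the central model and maximize the number of released words, which differs from our objective. Algorithm~\ref{alg:greedy} combines their idea with the classical charging argument for hitting set \citep{BE81} and with tree-based counters \citep{DNPR10,CSS11}. Its role is to serve as a benchmark. The next section shows that its dependence on the order cannot be removed.

\section{Lower Bounds}\label{sec:lower}

We state three lemmas and then derive the lower bounds in Theorems~\ref{thm:vocab} and~\ref{thm:hitting}. Updatability enters only through the first. Write $\cA(P^g)$ for the sketch of $g$ independent samples from $P$.

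\begin{lemma}[Any Batch Can Go First]\label{lem:first}
Let $\cA$ be updatable. Let $H_0,H_1$ be random histograms, and let $H'$ be independent of them, with $H_0+H',H_1+H'\in\cH_n$. Then
\begin{equation}\label{eq:batch}
\TV\big(\cA(H_0+H'),\cA(H_1+H')\big)\le\TV\big(\cA(H_0),\cA(H_1)\big).
\end{equation}
Consequently, for all distributions $P,Q$ on $\cD$ and all $g\le n$,
\begin{equation}\label{eq:iid}
\TV\big(\cA(P^g),\cA(Q^g)\big)\le g\cdot\TV\big(\cA(P^1),\cA(Q^1)\big).
\end{equation}
\end{lemma}

\begin{proof}
The randomized map $\cU(\cdot,H')$ turns the two laws on the right of \eqref{eq:batch} into those on the left. For \eqref{eq:iid}, replace samples from $P$ by samples from $Q$ one at a time. In each step apply \eqref{eq:batch}, with $H'$ the histogram of the other $g-1$ samples.
\end{proof}

\citet{CU21} use a similar hybrid argument for pan-private algorithms. There, each sample passes through a channel that depends on the distribution of the earlier samples. In \eqref{eq:iid} all samples pass through one fixed channel.

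The second lemma describes a private channel by bounded features. It is the usual truncation of likelihood ratios; see, e.g., \citet{BNS19}. For any family $(a_x)_{x\in\cD}$, we write $a_P\doteq\sum_xP(x)a_x$.

\begin{lemma}\label{lem:features}
Let each $\mu_x$, $x\in\cD$, be $(\eps,\delta)$-close to a distribution $\mu_0$. There are functions $\phi_x$ with values in $[-1,1]$ such that, for all distributions $P,Q$ on $\cD$,
\[
\TV(\mu_P,\mu_Q)\le\eps\,\E_{s\sim\mu_0}|\phi_P(s)-\phi_Q(s)|+2\delta.
\]
\end{lemma}

The third lemma says that the sketch of a small batch cannot retain many of the bits that describe its items.

\begin{lemma}\label{lem:hidden}
Let $\cA$ be an $(\eps,\delta)$-DP updatable sketch, let $g\le n$, and let $x:\{0,1\}^q\to\cD$ be any map. For $j\in[q]$ and $\beta\in\{0,1\}$, let $P_{j,\beta}$ be the law of $x(b)$ for $b$ uniform subject to $b_j=\beta$. Put $\theta_j\doteq\TV(\cA(H_{j,0}),\cA(H_{j,1}))$, where $H_{j,\beta}$ is one of the following batches.
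\begin{enumerate}
\item[(i)] If $H_{j,\beta}$ consists of $g$ independent samples from $P_{j,\beta}$, then $\frac1q\sum_j\theta_j\le2g(\eps/\sqrt q+\delta)$.
\item[(ii)] If $H_{j,\beta}$ consists of $g$ copies of one sample from $P_{j,\beta}$, and $\delta=0$, then $\frac1q\sum_j\theta_j\le\sqrt{2g\eps/q}$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}. The hard instances below hide a few rare words among words common to everyone. This design follows the simultaneous communication lower bounds for matchings \citep{Kon15,AKLY16}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:vocab}(b,c)]
Choose
\begin{align*}
g&\doteq\lfloor(n/\eps)^{1/2}/24\rfloor, & k&\doteq\lceil288\,\eps g\rceil &&\text{in case (b)},\\
g&\doteq\lfloor(n/\eps^2)^{1/3}/13\rfloor, & k&\doteq\lceil(32\,\eps g)^2\rceil &&\text{in case (c)}.
\end{align*}
Every ratio is at least $1$, so we may assume $g\ge1$. It suffices to show that the ratio exceeds $g/4$. In both cases $kg\le n/2+g\le n$, using $n\ge1/\eps$.

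\emph{The instance.} Draw distinct words $w_1,\dots,w_k,u_1,\dots,u_k$ uniformly from $[m]$, and let $W\doteq\{w_1,\dots,w_k\}$. Given these words, form $k$ independent groups of $g$ items. Each item in group $a$ has the form $\{u_a\}\cup X$, with $X$ a uniform subset of $W$. In case (b), the items of a group share one $X$. In case (c), each item has its own independent $X$. The $2k$ drawn words serve every item, so $\opt\le2k$.

Let $S$ be the decoder's output, and let $F_a$ be the event that $u_a\in S$ and $|S|\le n$. We show that $\Pr[F_a]\le1/8$.

\emph{Removing one rare word.} Modify the experiment by removing $u_a$ from the items of group $a$. Given the other $2k-1$ words, $u_a$ is now uniform on the remaining words and independent of the input. So in the modified experiment $F_a$ has probability at most $n/(m-2k+1)\le1/24$.

To compare the two experiments, condition on all $2k$ words and put $V\doteq W\cup\{u_a\}$. List $V$ in increasing order, and let $j$ be the position of $u_a$. Let $x(b)$ be the subset of $V$ with indicator vector $b\in\{0,1\}^{k+1}$. In the notation of Lemma~\ref{lem:hidden}, group $a$ is $H_{j,1}$ in the original experiment and $H_{j,0}$ in the modified one. Apply \eqref{eq:batch} with $H'$ the other groups. It shows that the two sketches are within distance $\theta_j$.

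Given $V$, the position $j$ is uniform. By Lemma~\ref{lem:hidden}, the average of $\theta_j$ is at most
\[
\sqrt{2g\eps/k}\le\tfrac1{12}\ \text{ in case (b)},\qquad
2g\eps/\sqrt k+2g\delta\le\tfrac1{16}+\tfrac1{50}<\tfrac1{12}\ \text{ in case (c)}.
\]
Hence $\Pr[F_a]\le1/24+1/12=1/8$ in the original experiment.

\emph{Conclusion.} By Markov's inequality, with probability at least $3/4$ fewer than $k/2$ of the events $F_a$ occur. Then either $|S|>n$, or more than $k/2$ groups are entirely unserved. In both cases $\cost(S)>kg/2\ge(g/4)\,\opt$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hitting}]
Let $r\doteq\lceil2\log_2(20n)\rceil$ and $M\doteq10rn^2$. The words are the pairs in $[2r]\times[M]$, so $m=2rM$. Put $q\doteq\binom{2r}{r}\ge2^r\ge(20n)^2$, and index the coordinates of $b\in\{0,1\}^q$ by the $r$-subsets $I\subseteq[2r]$. For $v\in[M]^{2r}$, let $x_v(b)$ be the item with edges
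\[
e_I(v)\doteq\{(i,v_i):i\in I\}\qquad\text{for all $I$ with }b_I=1.
\]

\emph{The instance.} Fix $\beta\in\{0,1\}$. Draw a uniform $r$-subset $J\subseteq[2r]$ and a uniform $w\in[M]^{2r}$. Given $(J,w)$, draw $n$ independent items $x_v(b)$. For each item, $v$ is uniform subject to $v_i=w_i$ for all $i\notin J$, and $b$ is independently uniform subject to $b_J=\beta$.

If $\beta=0$, every edge is indexed by some $I\ne J$, and so contains a word $(i,w_i)$ with $i\notin J$. These $r$ words serve all items, so $\opt\le r$. If $\beta=1$, every item contains its edge $e_J(v)$. These $n$ edges are pairwise disjoint, except with probability at most $r\binom n2/M\le1/20$. When they are disjoint, each served item needs its own word, and $\opt=n$.

Suppose that the sketch estimates the optimum with ratio less than $n/r$. Then the estimate is at least $n$ with probability at most $1/3$ when $\beta=0$, and with probability at least $2/3-1/20$ when $\beta=1$. So the two laws of the sketch are at distance more than $1/4$.

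\emph{The two laws are close.} Let $\theta_J(v)$ be the distance in Lemma~\ref{lem:hidden}(i), for the map $x_v$ and $g=1$. Condition on $(J,w)$. By \eqref{eq:iid} and convexity, the sketches for $\beta=0$ and $\beta=1$ are within distance $n\,\E[\theta_J(v)\mid J,w]$. Once $w$ is averaged out, $v$ is uniform and independent of $J$. The unconditional distance is therefore at most
\[
n\,\E_v\E_J[\theta_J(v)]\le2n\big(\eps/\sqrt q+\delta\big)\le\tfrac1{10}+\tfrac1{50}<\tfrac14,
\]
a contradiction.
\end{proof}

We add two comments on the scope of these bounds. First, they do not arise from hiding the size of the multiset. If neighboring multisets differ by replacing an item, the proofs still apply, with the sketch of copies of one fixed item in place of the reference $\cA(\vec0)$ in Appendix~\ref{app:lower}.

Second, the bounds apply to every pan-private algorithm whose \emph{output} law is independent of the arrival order, even if its state is not. In each hybrid step, move the items being changed to the front of the stream, and compare the states just after they are read.

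\section{Simulation by Local Protocols}\label{sec:local}

Theorem~\ref{thm:local} needs one more lemma, proved in Appendix~\ref{app:local}. It applies the projection mechanism \citep{NTZ13}, in its local form \citep{Bas19,BBNS19}, to the features from Lemma~\ref{lem:features}.

\begin{lemma}\label{lem:fit}
Let $(\mu_x)$ and $\mu_0$ be as in Lemma~\ref{lem:features}, let $\theta>0$, and let $N\ge288\,\eps^2\theta^{-4}\ln(2d)$. There is a non-interactive $\eps$-local protocol that, for every $P$, turns $N$ independent samples from $P$ into a distribution $Q$ on $\cD$ with $\E[\TV(\mu_P,\mu_Q)]\le\theta+2\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(a) Apply Lemma~\ref{lem:fit} with $\theta=\gamma/n$, taking $\mu_x$ to be the law of $\cA(\vec e_x)$ and $\mu_0$ the law of $\cA(\vec0)$. The server draws $n$ items from $Q$ and outputs their sketch. By convexity and \eqref{eq:iid}, the distance from $\cA(P^n)$ is at most $n\,\E[\TV(\mu_P,\mu_Q)]\le\gamma+2n\delta$.

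(b) The protocol has $n$ rounds, each with $N$ new users. Suppose that the earlier rounds produced $Q_1,\dots,Q_{t-1}$. Let $\mu^t_x$ be the law of the algorithm's state after it reads independent items from $Q_1,\dots,Q_{t-1}$ and then reads $x$. Define $\mu_0^t$ in the same way, with $\bot$ in place of $x$. Closeness is preserved under mixtures, so each $\mu_x^t$ is $(\eps,\delta)$-close to $\mu_0^t$. Round $t$ applies Lemma~\ref{lem:fit} to this family with $\theta=\gamma/n$, and obtains $Q_t$. At the end, the server runs the algorithm on a stream drawn from $Q_1\times\dots\times Q_n$.

For fixed $Q_1,\dots,Q_n$, let $O_t$ be the law of the algorithm's output on $Q_1\times\dots\times Q_t\times P^{n-t}$. The laws $O_{t-1}$ and $O_t$ arise from $\mu^t_P$ and $\mu^t_{Q_t}$ by the same randomized map. Thus
\[
\TV(O_0,O_n)\le\sum_{t=1}^n\TV(\mu^t_P,\mu^t_{Q_t}).
\]
Given the earlier rounds, each term has expectation at most $\gamma/n+2\delta$. Convexity completes the proof.
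\end{proof}

\paragraph{The Converse Simulations.}
A sequentially interactive protocol is a pan-private algorithm whose state is the transcript, with blanks treated as a fixed item. A non-interactive protocol reduces by Fact~\ref{fact:sq} to non-adaptive queries $\psi_1,\dots,\psi_q$. Publish these queries and the sums $\sum_x\hist[x]\psi_j(x)$, each with Laplace noise of scale $q/\eps$. This is an $\eps$-DP updatable linear sketch. By Hoeffding's inequality and the Laplace tail bound, polynomially many samples give all answers within the required tolerance with high probability. Both simulations in Theorem~\ref{thm:local} can thus be reversed at polynomial cost.

\begin{corollary}\label{cor:lists}
Decision lists on $\{0,1\}^D$ can be learned to error $1/4$, with probability $0.9$, by an $\eps$-pan-private algorithm with $\mathrm{poly}(D,1/\eps)$ examples. Doing so from an $(\eps,\delta)$-DP updatable sketch of $n$ examples, with $\delta\le\frac1{100n}$, requires $n=2^{\Omega(D^{1/3})}$.
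\end{corollary}

\begin{proof}
The first claim follows from Fact~\ref{fact:lists}. For the second, apply Theorem~\ref{thm:local}(a) with $\gamma=0.1$ and $d=2^{D+1}$. It gives a non-interactive local learner with $O(n^4D)$ users and success probability at least $0.78$. Now apply Fact~\ref{fact:lists}.
\end{proof}

The simulations in Theorem~\ref{thm:local} do not preserve running time, and we do not know whether their exponents are optimal. We also leave open whether Theorem~\ref{thm:profile} holds for the profile with streams of length close to $n$ when $d$ is much larger than $n$.

\section*{Impact Statement}
This work is theoretical. It identifies tasks on which a private system loses accuracy by making its stored summary independent of the order of arrival, and tasks on which it does not. That may help designers decide when to require this property.

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

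\begin{proof}[Proof of Lemma~\ref{lem:features}]
Let $p_x$ and $p_0$ be the densities of $\mu_x$ and $\mu_0$ with respect to a common dominating measure. Let $\bar p_x$ be $p_x$ clipped to the interval $[e^{-\eps}p_0,e^\eps p_0]$. Applying closeness to the events $\{p_x>e^\eps p_0\}$ and $\{p_0>e^\eps p_x\}$ gives
\[
\int|p_x-\bar p_x|=\int(p_x-e^\eps p_0)_++\int(e^{-\eps}p_0-p_x)_+\le2\delta.
\]
Since $1-e^{-\eps}\le e^\eps-1\le2\eps$, we can write $\bar p_x=(1+2\eps\phi_x)p_0$ with $|\phi_x|\le1$. Therefore
\[
\TV(\mu_P,\mu_Q)=\tfrac12\int|p_P-p_Q|\le\tfrac12\int|\bar p_P-\bar p_Q|+2\delta=\eps\,\E_{\mu_0}|\phi_P-\phi_Q|+2\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
(i) Apply Lemma~\ref{lem:features} to the sketches of single items, with $\mu_0$ the law of $\cA(\vec0)$. For uniform $b$, put $a_j(s)\doteq\E_b[(2b_j-1)\phi_{x(b)}(s)]$. Then $\phi_{P_{j,1}}-\phi_{P_{j,0}}=2a_j$. By \eqref{eq:iid},
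\[
\theta_j\le2g\big(\eps\,\E_{\mu_0}|a_j|+\delta\big).
\]
The functions $b\mapsto2b_j-1$ are orthonormal, so Bessel's inequality gives $\sum_ja_j(s)^2\le1$ for every $s$. By Cauchy--Schwarz, $\frac1q\sum_j|a_j(s)|\le1/\sqrt q$. Averaging over $j$ proves the claim.

(ii) Let $b$ be uniform and $Y\doteq\cA(g\,\vec e_{x(b)})$. By group privacy, the law of $Y$ given $b$ has density at most $e^{g\eps}$ with respect to the law of $\cA(\vec0)$. Mutual information is at most the average divergence from any fixed law, so $I(b;Y)\le g\eps$. The bits of $b$ are independent, hence $\sum_jI(b_j;Y)\le g\eps$.

Each of the two laws of $Y$ given $b_j$ is at distance $\theta_j/2$ from their average. Pinsker's inequality gives $I(b_j;Y)\ge\theta_j^2/2$. Thus $\sum_j\theta_j^2\le2g\eps$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Proof for Section~\ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
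Take the functions $\phi_x$ from Lemma~\ref{lem:features}. Inner products and norms below are in $L_2(\mu_0)$. Let $\kappa\doteq\tanh(\eps/2)\ge\eps/3$.

A user with item $x$ draws $s\sim\mu_0$. The user then draws a sign $\sigma\in\{-1,1\}$ with mean $\kappa\phi_x(s)$, and sends $(s,\sigma)$. This is $\eps$-local, because $(1+\kappa)/(1-\kappa)=e^\eps$.

For each $y\in\cD$, the server computes
\[
\hat c_y\doteq\frac1{\kappa N}\sum_{i=1}^N\sigma_i\,\phi_y(s_i).
\]
This is an average of $N$ independent variables in $[-1/\kappa,1/\kappa]$, each with mean $\langle\phi_P,\phi_y\rangle$. Let $\xi\doteq\max_y|\hat c_y-\langle\phi_P,\phi_y\rangle|$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
\E[\xi]\le\sqrt{\frac{2\ln(2d)}{\kappa^2N}}\le\frac{\theta^2}{4\eps^2}.
\]

The server outputs a distribution $Q$ that minimizes $\Psi(Q)\doteq\|\phi_Q\|^2-2\sum_yQ(y)\hat c_y$. For every distribution $Q'$, the value $\Psi(Q')$ is within $2\xi$ of $\|\phi_{Q'}-\phi_P\|^2-\|\phi_P\|^2$. Since $\Psi(Q)\le\Psi(P)$, we obtain $\|\phi_Q-\phi_P\|^2\le4\xi$. The $L_1(\mu_0)$ norm is at most the $L_2(\mu_0)$ norm. So Lemma~\ref{lem:features} and Jensen's inequality give
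\[
\E[\TV(\mu_P,\mu_Q)]\le2\eps\sqrt{\E[\xi]}+2\delta\le\theta+2\delta.\qedhere
\]
\end{proof}

\end{document}
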